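# A boundary control problem with a monotone boundary law and white boundary noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the implicit Euler time discretization of a control problem for the heat equation on a smooth domain, with the boundary condition $\partial_ny+b(y)=u+\dot W$. The noise is white in time, Hölder continuous in space and of constant intensity $\sigma$. The law $b$ is continuous and nondecreasing, and may depend on the step size. Whenever certain Gaussian averages of the laws converge, we identify the limit. It is an affine law plus a mixture of renormalized exponentials $e^{\gamma y}$, and such an exponential survives exactly when $|\gamma|<\sqrt\pi/\sigma$. The states converge uniformly over bounded controls, and the optimal values converge for general filtration. For a fixed odd $C^1$ law whose slope tends to infinity, such as the Stefan–Boltzmann law, the states tend to zero whatever the admissible control.

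## 1 Introduction

Fix a complete probability space $(\Omega,\mathcal F,\mathbb P)$ carrying a normal filtration $\mathbb F$, and a bounded domain $\mathcal O\subset\mathbb R^d$ ($d=2,3$) with $C^\infty$ boundary $\Gamma$. Write $D=(0,T)\times\mathcal O$ and $\Sigma=(0,T)\times\Gamma$. Let $W$ be an $\mathbb F$-adapted $Q$-Wiener process in $L^2(\Gamma)$. We assume throughout that the kernel $q$ of $Q$ is Hölder continuous and that $q(x,x)=\sigma^2>0$ on $\Gamma$. A scalar Brownian motion is an example. The model problem is

$$\min_{u\in U_{\rm ad}}\ \mathcal J(u):=\frac12\mathbb E\|y-y_d\|_{L^2(D)}^2+\frac\nu2\mathbb E\|u\|_{L^2(\Sigma)}^2, \tag{1.1}$$

where, formally,

$$\partial_ty-\Delta y+y=0\ \text{ in }D,\qquad \partial_ny+b(y)=u+\dot W\ \text{ on }\Sigma,\qquad y(0)=0. \tag{1.2}$$

Here $\nu>0$, $y_d\in L^2(\Omega\times D)$, and $b$ is nondecreasing. The set $U_{\rm ad}$ consists of the $\mathbb F$-progressively measurable controls with values in a bounded interval $[u_*,u^*]$.

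For $b=0$ and convex polygonal domains, Zhou and Li [1] proved that a full discretization converges for general filtration, and obtained a rate for the natural filtration. Standard boundary laws are nonlinear, however. Radiation gives the Stefan–Boltzmann law $b(y)=|y|^3y$ (see [2]), and electrode kinetics gives the Butler–Volmer law $b(y)=\sinh(\gamma y)$. For these laws (1.2) has no evident meaning, because the trace of $y$ is not a function even when $b=0$. With time step $\tau$, its variance grows like $\sigma^2\pi^{-1}\ln(1/\tau)$. The implicit Euler scheme is nevertheless well defined, and we ask what it computes.

The earlier work closest to this question is the following. Boundary noise was analyzed in [3, 4, 5], its control in [6, 7], and the discretization of such control problems in [1, 8]. Nonlinear boundary terms have been treated for dynamical boundary conditions [9], where the trace solves a stochastic equation of its own. For noise in the interior, Hairer, Ryser and Weber [10] proved that the unrenormalized planar Allen–Cahn equation has a trivial limit, and Gerencsér and Hairer [11] found Robin conditions that degenerate to Dirichlet conditions. Exponential nonlinearities with planar space-time white noise were studied in [12, 13]. We know of no earlier result on (1.2) with a nonlinear law.

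We allow continuous nondecreasing laws $b_\tau$ that depend on $\tau$, and average them against a Gaussian with the above variance. If the averages converge pointwise, then the scheme converges, and we describe all the resulting limits (Theorem 3.1). The only nonlinearities that occur are mixtures of renormalized exponentials with

$$|\gamma|<\gamma_*:=\sqrt\pi/\sigma .$$

Exponentials with $|\gamma|\ge\gamma_*$ drop out, although the corresponding multiplicative chaos is nontrivial for $|\gamma|<\sqrt2\gamma_*$. For a fixed odd $C^1$ law with $b'\to\infty$, the states tend to zero and the control loses all effect (Theorem 3.2). In both cases the optimal values converge (Corollary 3.3).

Several ideas are borrowed. Subtracting the linear solution is the device of Da Prato and Debussche [14]. The coercive boundary formulation comes from Costabel [15] and Lubich and Schneider [16], and we pass to the limit in the sense of Mosco [17]. Part (i) of Theorem 3.1 is a version of Widder's theorem on positive ancient solutions of the heat equation [18]. The chaos is Kahane's [19], the removal of overly thick points follows Berestycki [20], and level sets were related to chaos by Biskup and Louidor [21]. The role of capacity is suggested by elliptic equations with measure data [22, 23].

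Section 2 defines the limit equation. Section 3 states the discretization and the results, Section 4 contains the proofs, and Section 5 lists what remains open.

## 2 Preliminaries

**Conventions.** We write $\xi$ for an independent standard Gaussian variable, $g_\vartheta$ for the density of $\sqrt\vartheta\,\xi$, and $\mathcal P_K$ for the projection of $\mathbb R$ onto $[-K,K]$. We put $e_\gamma(s)=(e^{\gamma s}-1)/\gamma$, and extend all such quotients to $\gamma=0$ by continuity. The pairings on $\Gamma$ and $\Sigma$ are $\langle\cdot,\cdot\rangle_\Gamma$ and $\langle\cdot,\cdot\rangle$. Constants in $\lesssim$ do not depend on $\tau$. We use a version of $W$ that is continuous on $[0,T]\times\Gamma$.

**The heat kernel.** Let $A=\Delta-I$ with the Neumann condition, and let $p_s(x,z)\ge0$ be the kernel of $e^{sA}$. The classical construction by potentials [24, Chapter IV] gives

$$p_s+s^{1/2}|\nabla_xp_s|+s|\partial_sp_s|\lesssim s^{-d/2}e^{-s/2-|x-z|^2/(Cs)} . \tag{2.1}$$

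It also shows that, for $x,z\in\Gamma$ and $s\le1$, the kernel differs from $2(4\pi s)^{-d/2}e^{-|x-z|^2/(4s)}$ by $O(s^{(1-d)/2}e^{-|x-z|^2/(Cs)})$.

For a finite signed measure $\phi$ on $\Gamma$ put $|\phi|_q^2=\iint q\,d\phi\,d\phi$. This seminorm is at most $\sigma$ times the total variation. Since $\int_\Gamma p_s(x,z)\,dz=(\pi s)^{-1/2}+O(1)$ and $q$ is Hölder continuous, there is $\theta\in(0,1/2]$ such that

$$|p_s(x,\cdot)-(\pi s)^{-1/2}\delta_x|_q\lesssim s^{\theta-1/2},\qquad x\in\Gamma,\ s>0. \tag{2.2}$$

**Gaussian inequalities.** Suppose that a measurable functional $F$ satisfies
$$\Big|F\Big(W+\int_0^\cdot Q^{1/2}f\,dt\Big)-F(W)\Big|\le N(W)\|f\|_{L^2(\Sigma)}$$
for all $f$, where $N(W)\le N_0$. Then [25, Chapters 4 and 5]

$$\operatorname{Var}F\le\mathbb EN^2,\qquad \mathbb P(|F-\operatorname{median}F|>r)\le2e^{-r^2/(2N_0^2)}. \tag{2.3}$$

Such a shift of $W$ acts as the control $u=Q^{1/2}f$, and $\|u\|_{L^2(0,T;L^\infty(\Gamma))}\le\sigma\|f\|_{L^2(\Sigma)}$.

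**Definitions of $X$ and $\mathcal M$.** Using Slobodeckij norms, set

$$X=L^2(0,T;H^{1/2}(\Gamma))\cap H^{1/4}(0,T;L^2(\Gamma)),\quad X_1=H^{1/8}(0,T;L^2(\Gamma)),\quad X_b=X\cap L^\infty(\Sigma).$$

Composition with a 1-Lipschitz function vanishing at $0$ does not increase the norm of $X$, and $\mathcal P_Kv\to v$ in $X$. The space $X$ embeds compactly in $L^2(\Sigma)$ and continuously in $L^{p_0}(\Sigma)$ for some $p_0>2$. By interpolation,

$$\|v-\mathcal P_Kv\|_{X_1}\to0\quad(K\to\infty),\quad\text{uniformly on bounded subsets of }X. \tag{2.4}$$

Let $\mathcal M$ be the closure of $L^2(\Sigma)$ in $X_b^*$. Its norm is dominated both by that of $X^*$ and by that of $L^1(\Sigma)$. If $f_n\to f$ in $\mathcal M$, $w_n$ is bounded in $X_b$, and $w_n\to w$ in $L^2(\Sigma)$, then by density

$$\langle f_n,w_n\rangle\to\langle f,w\rangle. \tag{2.5}$$

**Definitions of $S$ and $\Lambda$.** For $\operatorname{Re}z\ge0$ and $\phi\in H^{1/2}(\Gamma)$, let $w=S(z)\phi$ solve $(z+1-\Delta)w=0$ with trace $\phi$, and put $\Lambda(z)\phi=\partial_nw$. Extension by zero to $t\in\mathbb R$ is bounded on $X$. Applying the Fourier multipliers $S(i\omega)$ and $\Lambda(i\omega)$ in time, and restricting to $(0,T)$, defines operators $S$ and $\Lambda$ on $X$. Thus $Sv$ solves the heat equation in (1.2) with zero initial value and Dirichlet datum $v$, and $\Lambda v$ is its normal derivative.

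**Definitions of $G$ and $Z_\gamma$.** For $b=0$ and $u=0$, the solution of (1.2) is
$$G(t,x)=\int_0^t\langle p_{t-s}(x,\cdot),dW(s)\rangle_\Gamma,\qquad x\in\mathcal O.$$
For $x\in\Gamma$ and $r>0$, let $G^r(t,x)$ be the same integral over $(0,(t-r)_+)$. Put

$$\begin{aligned}\ell(t,x)&=\ell_0+\gamma_*^{-2}\ln\frac1t-\int_0^t\Big(|p_s(x,\cdot)|_q^2-\frac1{\gamma_*^2s}\Big)ds,\\ Z^r_\gamma(t,x)&=\gamma^{-1}\big(e^{\gamma G^r(t,x)-\gamma^2\ell(r\wedge t,x)/2}-1\big).\end{aligned} \tag{2.6}$$

The integral converges by (2.2). The normalization $\ell_0$ is a fixed constant, large enough for Lemma 4.2(a). Lemma 4.4 shows that $Z_\gamma=\lim_{r\to0}Z_\gamma^r$ exists in $L^1(\Omega;\mathcal M)$ for $|\gamma|<\gamma_*$, and is bounded and continuous in $\gamma$ there. We take a jointly measurable version.

**The renormalized state equation.** Let $c\in\mathbb R$, and let $\rho$ be a finite nonnegative measure on $(-\gamma_*,\gamma_*)$. For $w\in X_b$ define

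$$\Phi(w)=c\int_\Sigma w+\int\Big(\langle Z_\gamma,e_\gamma(w)\rangle+\int_\Sigma\int_0^we_\gamma(s)\,ds\Big)\rho(d\gamma), \tag{2.7}$$

and for $w\in X$ put $\Phi(w)=\liminf_{\mathbb N\ni K\to\infty}\Phi(\mathcal P_Kw)$. The state associated with $(c,\rho)$ and $u\in L^\infty(\Sigma)$ is $y^u=G+Sv$, where $v\in X$ has finite $\Phi(v)$ and satisfies

$$\langle\Lambda v-u,w-v\rangle+\Phi(w)\ge\Phi(v)\qquad\forall w\in X. \tag{2.8}$$

With the notation $:\!e^{\gamma y}\!:\ =e^{\gamma v}(1+\gamma Z_\gamma)$, this is the variational form of

$$\partial_ny+c+\int\frac{:\!e^{\gamma y}\!:-1}{\gamma}\,\rho(d\gamma)=u+\dot W .$$

For $\rho=a\delta_0$ it is the linear Robin condition $\partial_ny+c+ay=u+\dot W$.

## 3 Discrete stochastic optimal control problem

Let $\tau=T/J$, $t_j=j\tau$, $I_j=(t_{j-1},t_j]$ and $\delta W_j=W(t_j)-W(t_{j-1})$. Limits are taken along a sequence $\tau\to0$. Let $b_\tau:\mathbb R\to\mathbb R$ be continuous and nondecreasing. Given $u\in L^\infty(\Sigma)$, set $Y_0=0$ and solve, for all $\varphi\in H^1(\mathcal O)$,

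$$(Y_j-Y_{j-1},\varphi)_{L^2(\mathcal O)}+\tau(Y_j,\varphi)_{H^1(\mathcal O)}+\tau\langle b_\tau(Y_j),\varphi\rangle_\Gamma=\Big\langle\int_{I_j}u\,dt+\delta W_j,\varphi\Big\rangle_\Gamma. \tag{3.1}$$

Each step has a unique solution in $H^1(\mathcal O)\cap C(\overline{\mathcal O})$ [2, Section 4.2]. Let $Y_\tau^u$ equal $Y_j$ on $I_j$. The discrete cost $\mathcal J_\tau$ is (1.1) with $y=Y^u_\tau$. It is minimized over the set $U_{\rm ad}^\tau$ of admissible controls that are constant on each $I_j$.

The numbers $\alpha_l=\pi16^{1-l}\binom{2l-2}{l-1}^2$ satisfy $\alpha_l=1/l+O(l^{-2})$, so $\varpi=\lim_n(\sum_{l\le n}\alpha_l-\ln n)$ exists. Define

$$L_\tau=\ell_0+\gamma_*^{-2}\big(\ln(1/\tau)+\varpi\big),\qquad \bar b_\tau(s)=\mathbb E\,b_\tau(s+\sqrt{L_\tau}\,\xi). \tag{3.2}$$

**Theorem 3.1.** *Assume that, for every $s\in\mathbb R$, the expectation in (3.2) converges absolutely and $\bar b_\tau(s)$ has a finite limit $\bar b(s)$.*

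*(i) There is a unique nonnegative measure $\rho_0$ on $\mathbb R$, with all exponential moments finite, such that*
$$\bar b(s)=\bar b(0)+\int e_\gamma(s)\,\rho_0(d\gamma).$$

*(ii) Let $\rho$ be the restriction of $\rho_0$ to $(-\gamma_*,\gamma_*)$, and let*
$$c=\bar b(0)-\int_{|\gamma|\ge\gamma_*}\gamma^{-1}\rho_0(d\gamma).$$
*Almost surely, (2.8) has a unique solution for every bounded $u$. For all $1\le M,m<\infty$,*

$$\mathbb E\sup_{\|u\|_{L^\infty(\Sigma)}\le M}\|Y_\tau^u-y^u\|_{L^2(D)}^m\to0. \tag{3.3}$$

*(iii) Every pair $(c,\rho)$ as in Section 2 arises from some such family $b_\tau$. Two different pairs do not define almost surely the same map $u\mapsto y^u$.*

Thus the limit law is obtained from $\bar b$ by deleting the exponentials with $|\gamma|\ge\gamma_*$ and renormalizing the others. The next theorem treats superlinear laws, for which the averages diverge.

**Theorem 3.2.** *Let $b_\tau=b$ be a fixed odd nondecreasing $C^1$ function with $b'(s)\to\infty$ as $s\to\infty$. Then (3.3) holds with $m=2$ and $y^u=0$.*

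**Corollary 3.3.** *Under the assumptions of either theorem, define $\mathcal J$ by (1.1) with the limit state $y^u$. Let $\bar U_\tau\in U^\tau_{\rm ad}$ satisfy $\mathcal J_\tau(\bar U_\tau)-\inf_{U_{\rm ad}^\tau}\mathcal J_\tau\to0$. Then*

$$\inf_{U_{\rm ad}^\tau}\mathcal J_\tau\to\inf_{U_{\rm ad}}\mathcal J,\qquad \mathcal J(\bar U_\tau)\to\inf_{U_{\rm ad}}\mathcal J .$$

*If $\rho$ is a multiple of $\delta_0$, then $\bar U_\tau$ converges in $L^2(\Omega\times\Sigma)$ to the optimal control of the Robin problem. Under Theorem 3.2 it converges to the point of $[u_*,u^*]$ nearest to $0$, whatever $y_d$ is.*

**Remark 3.4 (Butler–Volmer).** Without rescaling, $\sinh(\gamma s)$ with $\gamma>0$ falls under Theorem 3.2. For $b_\tau(s)=e^{-\gamma^2L_\tau/2}\sinh(\gamma s)$ we have $\bar b(s)=\sinh(\gamma s)$. If $\gamma\sigma<\sqrt\pi$, the limit is a renormalized $\sinh$ law, different from every Robin law. If $\gamma\sigma\ge\sqrt\pi$, it is the linear Neumann problem.

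**Remark 3.5 (Stefan–Boltzmann).** The law $|s|^3s$ falls under Theorem 3.2. The laws $\varepsilon_\tau|s|^3s$ with $\varepsilon_\tau\ge0$ have convergent averages exactly when $\varepsilon_\tau L_\tau^{3/2}$ converges. The limit is then linear, with Robin coefficient $4\,\mathbb E|\xi|^3\lim\varepsilon_\tau L_\tau^{3/2}$.

## 4 Proofs

We take $\tau$ small and write $L=L_\tau$ and $\gamma_1=\gamma_*/4$. A sequence indexed by $j$ is identified with the corresponding step function in time.

### 4.1 Preliminary estimates

Let $X_\tau$ consist of the functions in $X_b$ that are constant on each $I_j$. The operators $\Pi_\tau$ of averaging over the intervals $I_j$ converge strongly to the identity on $X$, since $1/4<1/2$.

Define $S_\tau$ and $\Lambda_\tau$ like $S$ and $\Lambda$, with $i\omega$ replaced by $z_\tau(\omega)=(1-e^{-i\omega\tau})/\tau$. For $v\in X_\tau$, the function $S_\tau v$ is the implicit Euler solution with Dirichlet datum $v$, and $\Lambda_\tau v$ is its normal derivative.

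**Lemma 4.1.** *The operators $\Lambda_\tau:X\to X^*$ and $S_\tau:X\to L^2(D)$ are uniformly bounded and converge strongly to $\Lambda$ and $S$. Moreover, $\langle\Lambda v,v\rangle\gtrsim\|v\|_X^2$ on $X$, and $\langle\Lambda_\tau v,v\rangle\gtrsim\|v\|_X^2$ on $X_\tau$.*

*Proof.* For $\operatorname{Re}z\ge0$ put
$$\|\phi\|_z^2=\|\phi\|_{H^{1/2}(\Gamma)}^2+|z|^{1/2}\|\phi\|_{L^2(\Gamma)}^2,\qquad [w]_z^2=\|w\|_{H^1}^2+|z|\|w\|_{L^2}^2.$$
Every $\phi$ has an extension $w$ with $[w]_z\lesssim\|\phi\|_z$. For large $|z|$, it is obtained by cutting off a fixed $H^1$ extension at distance $|z|^{-1/2}$ from $\Gamma$. Since $\big|z\|w\|_{L^2}^2+\|w\|_{H^1}^2\big|\ge[w]_z^2/\sqrt2$, Green's formula gives
$$[S(z)\phi]_z\lesssim\|\phi\|_z,\qquad|\langle\Lambda(z)\phi,\psi\rangle_\Gamma|\lesssim\|\phi\|_z\|\psi\|_z .$$

For $w=S(z)\phi$, the equation gives $|z|\|w\|_{H^{-1}}\le\|w\|_{H^1}$. The interpolation inequality $\|w\|_{L^2}^2\lesssim\|w\|_{H^{-1}}\|w\|_{H^1}$ and the trace inequality $\|\phi\|^2_{L^2(\Gamma)}\lesssim\|w\|_{L^2}\|w\|_{H^1}$ then yield
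$$\operatorname{Re}\langle\Lambda(z)\phi,\bar\phi\rangle_\Gamma\ge\|w\|_{H^1}^2\gtrsim[w]_z^2\gtrsim\|\phi\|_z^2 .$$

As $|z_\tau(\omega)|\le|\omega|$ and $z_\tau(\omega)\to i\omega$, Plancherel's theorem and dominated convergence prove all claims except the last. For $v\in X_\tau$, the function $\omega\hat v(\omega)$ is $2\pi/\tau$-periodic. Hence $\int_{\mathbb R}|\omega|^{1/2}\|\hat v\|^2_{L^2(\Gamma)}d\omega$ is bounded by a constant times the integral over $|\omega|\le\pi/\tau$. On that interval $|z_\tau(\omega)|\ge2|\omega|/\pi$. ∎

Let $\mathsf s_l$ be a gamma variable with shape $l$ and scale $\tau$. The kernel of $(I-\tau A)^{-l}$ is $k_l=\mathbb E\,p_{\mathsf s_l}$. The solution $G_\tau$ of (3.1) with $b_\tau=0$ and $u=0$ is therefore
$$G_j(x)=\sum_{l=1}^j\langle k_l(x,\cdot),\delta W_{j-l+1}\rangle_\Gamma .$$
Let $\mathcal W_j=\sigma(W(t):t\le t_j)$, trivial for $j\le0$. Let $G_j^{(n)}=\mathbb E[G_j\mid\mathcal W_{j-n}]$, which is the sum over $n<l\le j$. The difference $G_j(x)-G_j^{(n)}(x)$ is independent of $\mathcal W_{j-n}$ and has variance $\vartheta_{n\wedge j}(x)$, where
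$$\vartheta_n(x)=\sum_{l=1}^n\tau|k_l(x,\cdot)|_q^2 .$$
The densities of the $\mathsf s_l$ sum to $1/\tau$. Jensen's inequality and (2.1) thus give, for $x\in\mathcal O$,

$$\sum_{l\ge1}\tau\|k_l(x,\cdot)\|_{L^1(\Gamma)}^2\le\kappa(x):=\int_0^\infty\|p_s(x,\cdot)\|^2_{L^1(\Gamma)}ds\lesssim1+|\ln\operatorname{dist}(x,\Gamma)|. \tag{4.1}$$

**Lemma 4.2.** *Let $x,z\in\Gamma$ and $1\le n\le J$.*

*(a) Uniformly, $L-\vartheta_n(x)=\gamma_*^{-2}\ln(1/t_n)+O(1)$ and $L/\vartheta_n(x)\lesssim1+|\ln t_n|$. If $\ell_0$ is large, then $\vartheta_n(x)\le L$. If $t_n\to t>0$, then $L-\vartheta_n(x)\to\ell(t,x)$.*

*(b) If $t_j\to t$ and $t_n\to r>0$, then $G_j^{(n)}(x)\to G^r(t,x)$ in $L^2(\Omega)$. Also, $G_\tau\to G$ in $L^2(\Omega\times D)$.*

*(c) $\operatorname{Var}\big(G_j^{(n)}(x)-G_i^{(n)}(z)\big)\lesssim(|t_j-t_i|+|x-z|^2)/t_n$.*

*Proof.* We have $\tau(\mathbb E\,\mathsf s_l^{-1/2})^2=\alpha_l$, so (2.2) gives
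$$\tau|k_l(x,\cdot)|_q^2=\gamma_*^{-2}\alpha_l+O(\tau t_l^{\theta-1}).$$
In particular $\vartheta_1\gtrsim1$. Moreover, $k_l(x,\cdot)\to p_s(x,\cdot)$ in $L^1(\Gamma)$ when $t_l\to s>0$. Summation and dominated convergence prove (a). The Itô isometry proves (b), with (4.1) providing the dominating function in $D$.

For $l\ge2$, (2.1) and the identity $k_{l+1}-k_l=\tau\,\mathbb E\,\partial_sp_{\mathsf s_{l+1}}$ give, in $L^1(\Gamma)$,
$$\|k_l(x,\cdot)\|\lesssim t_l^{-1/2},\qquad\|k_{l+m}(x,\cdot)-k_l(z,\cdot)\|\lesssim(t_m^{1/2}+|x-z|)/t_l .$$
Take $m=j-i\ge0$. The increments $\delta W$ that occur in both sums contribute at most $C(t_m+|x-z|^2)\sum_{l>n}\tau t_l^{-2}$ to the variance. The remaining ones contribute at most $Ct_m/t_n$. This proves (c). ∎

We next write an arbitrary monotone law as a mixture of steps. Put
$$h_\gamma(z)=\frac{\mathbf 1_{z>\gamma L}-\mathbb P(\sqrt L\xi>\gamma L)}{g_L(\gamma L)},\qquad h^\vartheta_\gamma(z)=\mathbb E\,h_\gamma(z+\sqrt\vartheta\,\xi).$$
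For $0<\vartheta\le L$ and $\lambda=L-\vartheta$, direct differentiation gives

$$\partial_zh_\gamma^\vartheta(z)=\sqrt{L/\vartheta}\,\exp\Big(\gamma z-\frac{\gamma^2\lambda}2-\frac{(z-\gamma\lambda)^2}{2\vartheta}\Big). \tag{4.2}$$

We also have $\partial_\vartheta h^\vartheta_\gamma(0)=\frac{\gamma L}{2\vartheta}\partial_zh_\gamma^\vartheta(0)$ and $h^L_\gamma(0)=0$. Integrating, we obtain for bounded $\gamma$

$$|h_\gamma^\vartheta(z)|\lesssim(L/\vartheta)^{3/2}(\lambda+|z|e^{|\gamma z|}),\qquad h_\gamma^{L-\lambda}(z)\to\frac{e^{\gamma z-\gamma^2\lambda/2}-1}\gamma, \tag{4.3}$$

where the convergence is locally uniform in $(\gamma,z,\lambda)$ as $L\to\infty$.

**Lemma 4.3.** *Under the assumption of Theorem 3.1, let $\rho_\tau$ be the image of $g_L(r)\,db_\tau(r)$ under $r\mapsto r/L$. Then*

$$b_\tau=\bar b_\tau(0)+\int h_\gamma\,\rho_\tau(d\gamma). \tag{4.4}$$

*Each exponential moment of $\rho_\tau$ is bounded uniformly in $\tau$, and $\rho_\tau$ converges weakly to a measure $\rho_0$ as in Theorem 3.1(i).*

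*Proof.* In $b_\tau(z)-b_\tau(z')=\int(\mathbf 1_{z>r}-\mathbf 1_{z'>r})\,db_\tau(r)$, take $z'=\sqrt L\xi$ and average. This gives (4.4). By (4.2),
$$\bar b_\tau(s)-\bar b_\tau(0)=\int_0^se^{-r^2/(2L)}\int e^{\gamma r}\rho_\tau(d\gamma)\,dr .$$
Since $\int_{-R-1}^{R+1}e^{\gamma r}dr\ge e^{R|\gamma|}$, the exponential moments are bounded. Hence the family is tight, and every weak limit point satisfies the formula in Theorem 3.1(i). That formula determines the Laplace transform, and therefore the measure. ∎

### 4.2 Convergence of the subcritical part

**Lemma 4.4.** *For $|\gamma|<\gamma_*$ the limit $Z_\gamma$ exists in $L^1(\Omega;\mathcal M)$, and it is bounded and continuous in $\gamma$. For $0<a<\gamma_*$ and $s\in\mathbb R$,*
$$\sup_{|\gamma|\le a}\mathbb E\|h_\gamma(G_\tau+s)-e^{\gamma s}Z_\gamma-e_\gamma(s)\|_{\mathcal M}\to0 .$$
*Moreover, $\sup_{|\gamma|\le\gamma_1}\mathbb E\|h_\gamma(G_\tau)\|_{X_1^*}\lesssim1$.*

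*Proof.* Put $f_j=h_\gamma(G_j+s)$ and
$$f_j^{(n)}=\mathbb E[f_j\mid\mathcal W_{j-n}]=h_\gamma^{\vartheta_{n\wedge j}}(G_j^{(n)}+s).$$

*Step 1: one scale.* Let $1\le n\le J$, $n'=\lfloor n/2\rfloor$, $r=t_n$ and $m_j=f_j^{(n')}-f_j^{(n)}$. Put
$$\lambda=L-\vartheta_{n'}=\gamma_*^{-2}\ln(1/r)+O(1),\qquad \mathcal E_j=\exp(\gamma G_j^{(n)}-\gamma^2\lambda/2).$$
We claim that

$$\mathbb E[m_j^2\mid\mathcal W_{j-n}]\lesssim(1+|\ln r|)\,\mathcal E_j^2. \tag{4.5}$$

For $j\le n'$ we have $m_j=0$. Otherwise $G_j^{(n')}-G_j^{(n)}$ is a Gaussian of bounded variance, independent of $\mathcal W_{j-n}$. If $n'\ge1$, then (4.5) follows from (4.2), the mean value theorem and Lemma 4.2(a). If $n'=0$, note that $h_\gamma(z)$ differs from a constant by at most $\sqrt{2\pi L}\,e^{\gamma z-\gamma^2L/2}$, which again gives (4.5).

Since $\operatorname{Var}G_j^{(n)}\le\lambda$, we have
$$\mathbb E\,\mathcal E_j^p\lesssim r^{-p(p-1)\gamma^2/(2\gamma_*^2)},\qquad1\le p\le2.$$
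Choose $\eta\in(0,1)$ and $\mu$ with $(1+\eta)a^2/(2\gamma_*^2)<\mu<1/2$. This is where $a<\gamma_*$ is needed. Let $\tilde m_j=m_j\mathbf 1_{\mathcal E_j\le r^{-\mu}}$. Then, for some $\epsilon>0$,
$$\mathbb E\tilde m_j^2\lesssim(1+|\ln r|)r^{-\mu},\qquad \mathbb E|m_j-\tilde m_j|\lesssim(1+|\ln r|)r^{\mu\eta}\,\mathbb E\,\mathcal E_j^{1+\eta}\lesssim r^{\epsilon}.$$

The variable $\tilde m_j(x)$ is $\mathcal W_j$-measurable and has conditional mean zero given $\mathcal W_{j-n}$. Hence $\tilde m_i(x)$ and $\tilde m_j(x)$ are orthogonal for $|i-j|\ge n$. For $0<\beta<1/2$, the squared norm of $\phi$ in $H^\beta(0,T)^*$ is at most $C\iint|t-t'|^{2\beta-1}\phi(t)\phi(t')\,dt\,dt'$. Taking expectations and integrating over $\Gamma$ gives

$$\mathbb E\|\tilde m\|^2_{H^\beta(0,T;L^2(\Gamma))^*}\lesssim r^{2\beta}\sup_{j,x}\mathbb E\tilde m_j(x)^2. \tag{4.6}$$

With $\beta=1/4$ and a smaller $\epsilon$, we obtain $\mathbb E\|m\|_{\mathcal M}\lesssim r^\epsilon$. Summing over the scales $n,\lfloor n/2\rfloor,\dots,1$ yields

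$$\mathbb E\|f-f^{(n)}\|_{\mathcal M}\lesssim t_n^\epsilon. \tag{4.7}$$

*Step 2: the limit.* Fix $r\in(0,T)$ and let $t_n\to r$. By Lemma 4.2(a), (b) and (4.3),
$$f^{(n)}\to e^{\gamma s}Z_\gamma^r+e_\gamma(s)\quad\text{in }L^1(\Omega\times\Sigma),$$
uniformly in $|\gamma|\le a$. The bound in (4.3) supplies the uniform integrability. Together with (4.7), this shows that $Z_\gamma^r$ is Cauchy as $r\to0$, uniformly in $|\gamma|\le a$, and that $f$ has the stated limit. Continuity in $\gamma$ follows from the uniformity. Boundedness near $\pm\gamma_*$ follows from $\mathbb E\|Z_\gamma^r\|_{L^1(\Sigma)}\le2|\Sigma|/|\gamma|$.

*Step 3: small exponents.* For $|\gamma|\le\gamma_1$ we have $\mathbb E\,\mathcal E_j^2\lesssim r^{-1/16}$. We may therefore apply (4.6) to $m$ itself with $\beta=1/8$ and sum over all scales. This bounds $\mathbb E\|f-f^{(J)}\|_{X_1^*}$. Finally, $|f^{(J)}|\lesssim(1+|\ln t|)^3$ by (4.3). ∎

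For the rest of this subsection and the next two, we impose the assumption of Theorem 3.1. For $a>0$ define the nonnegative convex functions
$$\beta^{a,\pm}(z)=\int_{\pm\gamma>a}\frac{(\pm(z-\gamma L))_+}{g_L(\gamma L)}\rho_\tau(d\gamma).$$
Then $b_\tau=b_\tau\circ\mathcal P_{aL}+(\beta^{a,+}+\beta^{a,-})'$. Integrating (4.2) twice gives

$$\mathbb E\,\beta^{a,\pm}(z+\sqrt\vartheta\,\xi)\le\sqrt{L/\vartheta}\int_{\pm\gamma>a}\gamma^{-2}e^{\gamma z-\gamma^2(L-\vartheta)/2}\rho_\tau(d\gamma). \tag{4.8}$$

With $(c,\rho)$ as in Theorem 3.1(ii), put
$$B(s)=c+\int\big(e^{\gamma s}Z_\gamma+e_\gamma(s)\big)\rho(d\gamma).$$

**Lemma 4.5.** *There are $a_\tau\in[\gamma_1,\gamma_*)$ with $a_\tau\to\gamma_*$ such that $B_\tau(s):=b_\tau(\mathcal P_{a_\tau L}(G_\tau+s))$ converges to $B(s)$ in $L^1(\Omega;\mathcal M)$ for every rational $s$.*

*Write $\beta^\pm=\beta^{a_\tau,\pm}$ and $\Phi_\tau(v)=\int_\Sigma\int_0^vB_\tau(s)\,ds$. There are random variables $R_\tau\ge0$ with $\mathbb ER_\tau\lesssim1$ such that, for all integers $K\ge0$ and all $v\in X_b$,*

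$$\int_\Sigma\big(\beta^+(G_\tau-K)+\beta^-(G_\tau+K)\big)\le\frac{R_\tau}{1+K}, \tag{4.9}$$

$$\Phi_\tau(v)\ge\Phi_\tau(\mathcal P_Kv)-R_\tau\Big(\|v-\mathcal P_Kv\|_{X_1}+\frac1{1+K}\Big). \tag{4.10}$$

*Proof.* By (4.4),

$$b_\tau\circ\mathcal P_{aL}=\bar b_\tau(0)-\int_{|\gamma|>a}\operatorname{sign}(\gamma)\frac{\mathbb P(\sqrt L\xi>|\gamma|L)}{g_L(\gamma L)}\rho_\tau(d\gamma)+\int_{|\gamma|\le a}h_\gamma\,\rho_\tau(d\gamma). \tag{4.11}$$

The quotient is at most $1/|\gamma|$ and tends to $1/|\gamma|$ uniformly on $|\gamma|>a$. Let $a<\gamma_*$ and $\rho_0(\{\pm a\})=0$. By Lemmas 4.3 and 4.4, the function (4.11) evaluated at $G_\tau+s$ converges in $L^1(\Omega;\mathcal M)$ to
$$\bar b(0)-\int_{|\gamma|>a}\gamma^{-1}\rho_0(d\gamma)+\int_{|\gamma|\le a}\big(e^{\gamma s}Z_\gamma+e_\gamma(s)\big)\rho_0(d\gamma).$$
This tends to $B(s)$ as $a\uparrow\gamma_*$. A diagonal choice gives $a_\tau$.

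Now put
$$f_\tau=b_\tau(\mathcal P_{\gamma_1L}G_\tau),\qquad \varepsilon_K=\int_\Sigma\big(\beta^{\gamma_1,+}(G_\tau-K)+\beta^{\gamma_1,-}(G_\tau+K)\big).$$
By (4.11) and Lemma 4.4, $\mathbb E\|f_\tau\|_{X_1^*}\lesssim1$. By (4.8) and Lemma 4.2(a), $\mathbb E\varepsilon_K\lesssim e^{-\gamma_1K}$. Define
$$R_\tau=\|f_\tau\|_{X_1^*}+\sum_{K\ge0}(1+K)\varepsilon_K.$$
Then (4.9) holds because $\beta^\pm\le\beta^{\gamma_1,\pm}$. By monotonicity,
$$B_\tau(s)\ge f_\tau+(\beta^{\gamma_1,-})'(G_\tau+s)\ \ (s\ge0),\qquad B_\tau(s)\le f_\tau+(\beta^{\gamma_1,+})'(G_\tau+s)\ \ (s\le0).$$
Integrating from $\mathcal P_Kv$ to $v$ gives $\Phi_\tau(v)-\Phi_\tau(\mathcal P_Kv)\ge\langle f_\tau,v-\mathcal P_Kv\rangle-\varepsilon_K$, which proves (4.10). ∎

### 4.3 Removal of the critical and supercritical part

The remaining part of the law need not have small mass. It concentrates, however, on a set where the state can be changed at negligible cost in $X$.

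**Lemma 4.6.** *There are random functions $\chi_\tau\in X_\tau$ with $|\chi_\tau|\le1$ and $\mathbb E\|\chi_\tau\|_X^2\to0$ such that, for every $K$,*

$$\int_{\{\chi_\tau<1\}}\beta^+(G_\tau+K)+\int_{\{\chi_\tau>-1\}}\beta^-(G_\tau-K)\to0\quad\text{in }L^1(\Omega). \tag{4.12}$$

*Proof.* For large integers $i$ put
$$r_i=e^{-\gamma_*^2i},\qquad n_i=\lceil r_i/\tau\rceil,\qquad K_i=\gamma_*i+\sqrt i-1,\qquad\psi_i(z)=\mathcal P_1(z-\mathcal P_{K_i}z).$$
For large $m\le m'$ define
$$\chi=\mathcal P_1\Big(\sum_{i=m}^{m'}\psi_i(G^{(n_i)})\Big).$$

*Step 1: the norm of $\chi$.* Since $\operatorname{Var}G_j^{(n_i)}(x)\le i+C$,
$$\mathbb P\big(|G_j^{(n_i)}(x)|>K_i\big)\lesssim r_i^{1/2}e^{-\gamma_*\sqrt i}.$$
If $\zeta$ is a centered Gaussian and $\mathbb P(E)\le p\le1$, then $\mathbb E[\zeta^2\mathbf 1_E]\lesssim p\ln(e/p)\operatorname{Var}\zeta$. The function $\psi_i$ is bounded, is 1-Lipschitz, and vanishes on $[-K_i,K_i]$. Lemma 4.2(c) therefore gives
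$$\mathbb E\big|\psi_i(G_j^{(n_i)}(x))-\psi_i(G_k^{(n_i)}(z))\big|^2\lesssim i\,r_i^{1/2}e^{-\gamma_*\sqrt i}\min\Big\{1,\frac{|t_j-t_k|+|x-z|^2}{r_i}\Big\}.$$

The kernels of the temporal and spatial seminorms of $X$ are $|t-t'|^{-3/2}$ and $|x-z|^{-d}$. Integrating the minimum against either one gives $O(r_i^{-1/2})$. In the temporal case we use that, for fixed $t'-t$, the integral of $|t_j-t_k|$ over $t$ is at most $T|t'-t|$. Hence $\mathbb E\|\psi_i(G^{(n_i)})\|_X^2\lesssim ie^{-\gamma_*\sqrt i}$, and

$$(\mathbb E\|\chi\|_X^2)^{1/2}\lesssim\sum_{i\ge m}\sqrt i\,e^{-\gamma_*\sqrt i/2}. \tag{4.13}$$

*Step 2: the mass missed by $\chi$.* Fix $(t,x)\in\Sigma$ with $t\in I_j$, and put $n=n_{m'}$. Let $\mathbb P^\gamma$ be the probability whose density is proportional to $e^{\gamma G_j^{(n)}(x)}$. It shifts each $G_j^{(n_i)}(x)$ by $\gamma$ times its variance. Since $\chi(t,x)$ is a nondecreasing function of these variables, $\mathbb P^\gamma(\chi<1)$ is nonincreasing in $\gamma$.

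The variable $\chi(t,x)$ is $\mathcal W_{j-n}$-measurable, and $\operatorname{Var}G^{(n)}_j\le L-\vartheta_{n\wedge j}$. Conditioning on $\mathcal W_{j-n}$ and using (4.8) and Lemma 4.3, we get

$$\mathbb E\big[\mathbf 1_{\chi<1}\beta^+(G_j+K)\big]\le C_K\sqrt{L/\vartheta_{n\wedge j}}\ \mathbb P^{a_\tau}(\chi<1), \tag{4.14}$$

with $C_K$ independent of $m$, $m'$ and $\tau$.

Let $\tau\to0$ with $m,m'$ fixed. The square root tends to $1$ and has an integrable bound, by Lemma 4.2(a). Under $\mathbb P^{a_\tau}$, the variables $G^{(n_i)}_j(x)$ converge jointly in law to
$$V_i=\gamma_*s_i+\mathsf B(s_i),\qquad s_i=\ell(r_i\wedge t,x)-\ell(t,x),$$
where $\mathsf B$ is a standard Brownian motion. For fixed $(t,x)$ we have $s_i=i+O(1)$. It follows that
$$\liminf_{\tau\to0}\mathbb P^{a_\tau}(\chi=1)\ge\mathbb P\big(V_i>0\text{ for all }i\in[m,m'],\ \ V_i>\gamma_*i+\sqrt i\text{ for some }i\in[m,m']\big).$$
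By the law of large numbers and the law of the iterated logarithm, the right side tends to $1$ as $m'\to\infty$ and then $m\to\infty$.

By dominated convergence, we can choose $m$ and $m'$ depending on $\tau$, but not on $K$, so that (4.13) and the integral of (4.14) over $\Sigma$ both tend to zero. Since $\chi$ is odd in $W$, the same estimate applies to $\beta^-$. ∎

### 4.4 Proof of Theorem 3.1

Part (i) is contained in Lemma 4.3. We prove (ii) in five steps and then (iii).

*Step 1: the boundary formulation.* We have $Y^u_\tau=G_\tau+S_\tau v_\tau$, where $v_\tau\in X_\tau$ satisfies
$$\Lambda_\tau v_\tau+b_\tau(G_\tau+v_\tau)=\Pi_\tau u.$$
The nonlinear term is the derivative of the convex functional
$$F_\tau(v)=\Phi_\tau(v)+\int_\Sigma(\beta^++\beta^-)(G_\tau+v)\ \ge\ \Phi_\tau(v).$$
Hence

$$\langle\Lambda_\tau v_\tau-u,w-v_\tau\rangle+F_\tau(w)\ge F_\tau(v_\tau)\qquad\forall w\in X_\tau. \tag{4.15}$$

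In Steps 2–4 we fix a sample point with $\int\|Z_\gamma\|_{\mathcal M}\,\rho(d\gamma)<\infty$. We also fix a sequence $\tau\to0$ along which $R_\tau\le R<\infty$ and the convergences of Lemmas 4.5 and 4.6 hold at this sample point, for rational $s$ and integer $K$.

*Step 2: bounded arguments.* Let $w_\tau$ be bounded in $X_b$ and converge to $w$ in $L^2(\Sigma)$. We show that $\Phi_\tau(w_\tau)\to\Phi(w)$.

Choose an integer $K$ with $|w_\tau|\le K$. For $-Km\le i<Km$ put $s_i=i/m$ and $\phi_i(z)=\int_0^z\mathbf 1_{(s_i,s_{i+1})}$. By monotonicity,
$$\Big|\Phi_\tau(w_\tau)-\sum_i\langle B_\tau(s_i),\phi_i(w_\tau)\rangle\Big|\le\frac1m\langle B_\tau(K)-B_\tau(-K),1\rangle .$$
The last pairing is bounded in $\tau$. By (2.5), the sum tends to $\sum_i\langle B(s_i),\phi_i(w)\rangle$. As $m\to\infty$ this tends to (2.7), because $\sum_ie^{\gamma s_i}\phi_i\to e_\gamma$ in the Lipschitz norm on $[-K,K]$, uniformly in $|\gamma|<\gamma_*$.

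*Step 3: Mosco convergence.* We prove two properties.

- (M1) If $v_\tau\in X_\tau$ and $v_\tau\rightharpoonup v$ in $X$, then $\liminf F_\tau(v_\tau)\ge\Phi(v)$.
- (M2) For each $w\in X$ there are $w_\tau\in X_\tau$ with $w_\tau\to w$ in $X$ and $\limsup F_\tau(w_\tau)\le\Phi(w)$.

For (M1), apply (4.10), use Step 2 for $\mathcal P_Kv_\tau$, and let $K\to\infty$ using (2.4).

For (M2), first let $|w|\le K$ and take $w_\tau=\Pi_\tau w-N\chi_\tau$ with an integer $N>K$. Then $w_\tau\to w$ in $X$ and $|w_\tau|\le K+N$. Moreover, $w_\tau\le K-N$ where $\chi_\tau=1$, and $w_\tau\ge N-K$ where $\chi_\tau=-1$. Step 2, (4.9) and (4.12) give
$$\limsup F_\tau(w_\tau)\le\Phi(w)+\frac R{1+N-K}.$$
A diagonal argument in $N$, followed by one along $\mathcal P_Kw\to w$, proves (M2).

By (4.10) with $K=0$, both $F_\tau(v)$ and $\Phi(v)$ are at least $-CR(1+\|v\|_X)$. As a limit of convex functionals in the sense of (M1) and (M2), $\Phi$ is convex and lower semicontinuous. Also $\Phi(0)=0$.

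*Step 4: convergence of the solutions.* Let $u_\tau$ be bounded in $L^\infty(\Sigma)$, with corresponding solutions $v_\tau$. Test (4.15) with the sequence given by (M2) for $w=0$. Lemma 4.1 and the lower bound on $F_\tau$ show that $\|v_\tau\|_X$ and $F_\tau(v_\tau)$ are bounded. Along a subsequence, $u_\tau\to u$ in $X^*$ and $v_\tau\rightharpoonup v$ in $X$. By (M1), $\Phi(v)$ is finite.

Take $w_\tau\to v$ as in (M2). By (4.15),
$$\|v_\tau-w_\tau\|_X^2\lesssim F_\tau(w_\tau)-F_\tau(v_\tau)+\langle u_\tau-\Lambda_\tau w_\tau,v_\tau-w_\tau\rangle .$$
The upper limit of the right side is at most zero, so $v_\tau\to v$ in $X$. Now (M1) and (M2) let us pass from (4.15) to (2.8). Taking $u_\tau=u$ proves existence for every bounded $u$.

Adding two copies of (2.8) gives uniqueness, together with
$$\|v^u-v^{u'}\|_X\lesssim\|u-u'\|_{X^*}.$$
Thus $v_\tau-v^{u_\tau}\to0$ in $X$ and $S_\tau v_\tau-Sv^{u_\tau}\to0$ in $L^2(D)$. Since $u_\tau$ was arbitrary,
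$$E_\tau:=\sup_{\|u\|_{L^\infty}\le M}\|S_\tau v^u_\tau-Sv^u\|_{L^2(D)}\to0 .$$

*Step 5: probability and moments.* Every subsequence has a further subsequence along which the convergences of Lemmas 4.5 and 4.6 hold almost surely. By Fatou's lemma, $\liminf R_\tau<\infty$ almost surely. Hence (2.8) is almost surely uniquely solvable. The solution is measurable, being a limit along a measurably chosen subsequence.

For each $R$, Step 4 gives $E_\tau\mathbf 1_{R_\tau\le R}\to0$ almost surely, while $\mathbb P(R_\tau>R)\lesssim1/R$. Together with Lemma 4.2(b), this shows that the supremum in (3.3) tends to zero in probability.

Monotonicity and Lemma 4.1 give $\|Y^u_\tau-Y_\tau^{u'}\|_{L^2(D)}\lesssim\|u-u'\|_{L^2(\Sigma)}$. Therefore (2.3) applies to $\|Y_\tau^0\|_{L^2(D)}$ with $N_0\lesssim1$. These variables converge in probability, so their medians are bounded, and hence so are all their moments. This proves (3.3).

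*Proof of (iii).* The pair $(c,\rho)$ is obtained from
$$b_\tau(s)=c+\int\gamma^{-1}\big(e^{\gamma s-\gamma^2L/2}-1\big)\rho(d\gamma).$$

Suppose that two pairs, with functionals $\Phi$ and $\tilde\Phi$, define almost surely the same map. The operator $S$ is injective. The operators $(\Lambda+\partial\Phi)^{-1}$ and $(\Lambda+\partial\tilde\Phi)^{-1}$ are everywhere defined and Lipschitz on $X^*$, by the Lions–Stampacchia theorem. They agree on the dense set $L^\infty(\Sigma)$, so $\partial\Phi=\partial\tilde\Phi$.

Proper convex lower semicontinuous functionals with the same subdifferential differ by a constant [26]. Hence $\Phi=\tilde\Phi$ almost surely. For constant arguments $s$,
$$\frac{d}{ds}\mathbb E\Phi(s)=\int_\Sigma\Big(c+\int\frac{e^{\gamma s-\gamma^2\ell(t,x)/2}-1}{\gamma}\rho(d\gamma)\Big).$$
The next derivative is the Laplace transform of $\big(\int_\Sigma e^{-\gamma^2\ell/2}\big)\rho(d\gamma)$. It determines $\rho$, and the displayed formula then determines $c$. ∎

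### 4.5 Proofs of Theorem 3.2 and Corollary 3.3

**Proof of Theorem 3.2.** Write $Y=Y^0_\tau$.

*Step 1: the flux is negligible on the scale of one time step.* Test (3.1) with $Y_j$. The term $\langle\delta W_j,Y_{j-1}\rangle_\Gamma$ has mean zero. By the trace inequality and Young's inequality,
$$|\langle\delta W_j,Y_j-Y_{j-1}\rangle_\Gamma|\le C\tau^{-1/2}\|\delta W_j\|_{L^2(\Gamma)}^2+\tfrac12\|Y_j-Y_{j-1}\|_{L^2}^2+\tfrac\tau2\big(\|Y_j\|_{H^1}^2+\|Y_{j-1}\|_{H^1}^2\big).$$
Summing over $j$ gives $\mathbb E\int_\Sigma b(Y)Y\lesssim\tau^{-1/2}$. For every $R>0$ we have $|b(s)|\le b(R)+sb(s)/R$. It follows that

$$\sqrt\tau\,\mathbb E\|b(Y)\|_{L^1(\Sigma)}\to0. \tag{4.16}$$

*Step 2: the trace is large on most of $\Sigma$.* For $j\ge n$ and $x\in\Gamma$,
$$Y_j(x)=\big((I-\tau A)^{-n}Y_{j-n}\big)(x)+\big(G_j-G_j^{(n)}\big)(x)-\tau\sum_{l=1}^n\langle k_l(x,\cdot),b(Y_{j-l+1})\rangle_\Gamma .$$
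The second term is a Gaussian of variance $\gamma_*^{-2}\ln n+O(1)$, independent of the first. The kernel $k_l$ is symmetric and $\|k_l(x,\cdot)\|_{L^1(\Gamma)}\lesssim t_l^{-1/2}$. Hence the third term has $L^1(\Omega\times\Sigma)$ norm at most $C\sqrt{n\tau}\,\mathbb E\|b(Y)\|_{L^1(\Sigma)}$.

For fixed $n$ this tends to zero by (4.16). So, for large $n$,
$$\limsup_{\tau\to0}\mathbb E\big|\{(t,x)\in\Sigma:|Y|\le2R\}\big|\lesssim\frac{R+1}{\sqrt{\ln n}}.$$
Letting $n\to\infty$ shows that this upper limit is zero for every $R$.

*Step 3: the control has a small effect.* Given $N\ge1$, choose $R$ with $b'\ge N$ outside $[-R,R]$, and let $E=\{|Y|\le2R\}\subset\Sigma$. The trace $\zeta$ of $Y^u_\tau-Y$ satisfies
$$\Lambda_\tau\zeta+\alpha\zeta=\Pi_\tau u,\qquad\alpha=\int_0^1b'(Y+s\zeta)\,ds\ge0 .$$
Outside $E$, at least one third of the segment from $Y$ to $Y+\zeta$ lies outside $[-R,R]$, so $\alpha\ge N/3$ there. By Hölder's inequality and Lemma 4.1,
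$$\|\zeta\|_{L^2(\Sigma)}^2\le\frac3N\int_\Sigma\alpha\zeta^2+C|E|^{1-2/p_0}\|\zeta\|_X^2\le\varepsilon\langle u,\zeta\rangle,$$
where $\varepsilon=3/N+C'|E|^{1-2/p_0}$. Thus $\|\zeta\|_{L^2(\Sigma)}\le\varepsilon\|u\|_{L^2(\Sigma)}$. The variable $\varepsilon$ does not depend on $u$, and $\limsup\mathbb E\varepsilon^2\le9/N^2$ by Step 2.

Fix $x\in\mathcal O$. The Poisson kernel of the heat equation at $x$ is bounded, and the kernel of $S_\tau$ consists of its averages over the variables $\mathsf s_l$. Hence $|(S_\tau\zeta)_j(x)|\le C(x)\|\zeta\|_{L^2(\Sigma)}$. Since $\alpha\ge0$, the weak maximum principle also bounds $|S_\tau\zeta|$ by the discrete Neumann solution with datum $\Pi_\tau|u|$. Using (4.1), we obtain

$$|Y_j^u(x)-Y_j(x)|\le\min\{\kappa(x)^{1/2},C(x)\varepsilon\}\,\|u\|_{L^2(0,T;L^\infty(\Gamma))}. \tag{4.17}$$

*Step 4: the noise has a small effect.* Since $b$ is odd, $Y_j(x)$ is an odd function of $W$. A Cameron–Martin shift acts as a control, so (2.3) and (4.17) give
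$$\mathbb E|Y_j(x)|^2\le\sigma^2\,\mathbb E\min\{\kappa(x),C(x)^2\varepsilon^2\}.$$
Combine this with (4.17) and integrate over $D$, on which $\kappa$ is integrable. Let $\tau\to0$ and then $N\to\infty$. ∎

**Proof of Corollary 3.3.** The supremum in (3.3) is inside the expectation, so the estimate covers random controls. Hence $\sup_{U_{\rm ad}}|\mathcal J_\tau-\mathcal J|\to0$.

Every $u\in U_{\rm ad}$ is an $L^2(\Omega\times\Sigma)$ limit of elements of $U^\tau_{\rm ad}$. To see this, approximate $u$ by adapted step processes, round their jump times up to the grid, and project onto $[u_*,u^*]$. As $\mathcal J$ is continuous, both limits follow.

In the two remaining cases the map $u\mapsto y^u$ is affine. Then $\mathcal J$ has a unique minimizer $\bar u$, and
$$\frac\nu2\,\mathbb E\|\bar U_\tau-\bar u\|^2_{L^2(\Sigma)}\le\mathcal J(\bar U_\tau)-\mathcal J(\bar u)\to0 .$$
If $y^u=0$, then $\bar u$ is the point of $[u_*,u^*]$ nearest to $0$. ∎

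## 5 Conclusion

On smooth domains, and for spatially Hölder noise of constant intensity, we have identified the limits of the implicit Euler scheme for all continuous monotone laws with convergent Gaussian averages. Nonlinearity survives only as a mixture of exponentials with $|\gamma|<\sqrt\pi/\sigma$. Fixed odd $C^1$ laws whose slope tends to infinity make the control ineffective.

We have not proved convergence rates, and we have not treated spatial discretization or domains with corners. Divergent averages are covered only in the case of Theorem 3.2. In particular, we do not know whether a different scaling produces a new limit when $|\gamma|\ge\gamma_*$. For a nonlinear limit, Corollary 3.3 gives a minimizing sequence, but attainment of the infimum in the given filtration remains open.
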